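\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\lo}{\mathfrak l}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}

\title{Sparsity Doubles the Optimal Convergence Exponent\\ of Trained Deep ResNets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ResNets trained in the Maximal Local Update (MLU) parameterisation converge to a limiting model as their size grows. For $P$ residual parameters, optimising the known output rates over the shape gives an error of order $P^{-1/5}$. We determine the best exponent that is possible uniformly in the dimension of the data. For networks made of $S$ parallel residual streams, with $S$ at least a constant depending on $\varepsilon>0$, the optimal error is $(SP)^{-1/4}$ up to a factor $P^{\varepsilon}$. The lower bound allows arbitrary shapes, weights and training algorithms. The upper bound is attained by training a bounded number of block-diagonal ResNets by stochastic gradient descent and taking a fixed linear combination of their outputs. Thus the optimal exponent is $1/4$ for dense networks and $1/2$ for sparse ones, and depth $P^\varepsilon$ suffices for both. No learner that stores $P$ numbers to logarithmic precision improves on $1/2$, and a single block-diagonal network already reaches $1/4$. The main estimate is an expansion of the expected output to every order in the inverse depth, with constants that are only polylogarithmic in the dimensions.
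\end{abstract}

\noindent\textbf{Keywords:} Deep Residual Networks, Scaling Laws, Mean-field Limit, Structured Sparsity, Minimax Rates

\section{Introduction}
Empirical scaling laws \cite{kaplan,hoffmann} raise the question of how a budget of $P$ parameters should be arranged. Recent work gives this question a precise form. A trained ResNet approaches a limiting model as its depth $L$, width $M$ and embedding dimension $D$ grow, and one asks which design comes closest to that limit for a given $P$. For the outputs, Chaintron, Chizat and Maass \cite{ccm1} conjectured an error of order
\begin{equation}\label{eq:known}
\frac1L+\frac{D}{LM}+\frac1{\sqrt D},
\end{equation}
and Gibson and Reisinger \cite{gr} proved the upper bound in depth and width. With $P\asymp LMD$, the smallest value of \eqref{eq:known} is of order $P^{-1/5}$. This calculation optimises one bound over one family of networks. It leaves open whether $1/5$ measures the difficulty of approximating the limit or only the inefficiency of that family. In this paper we find the optimal exponent, together with networks that attain it.

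\paragraph{}We consider $R$ ResNets of shape $(L,M,D)$, called \emph{streams}. They receive the same input, and their outputs are averaged before the loss is evaluated:
\[
h^s_0=W^s_{\mathrm{in}}x,\qquad h^s_l=h^s_{l-1}+\frac1{LM}\Phi^{s,l}\rho\big((\Psi^{s,l})^\top h^s_{l-1}\big),\qquad y=\frac1R\sum_{s=1}^R(W^s_{\mathrm{out}})^\top h^s_L .
\]
Together they form one ResNet with block-diagonal weight matrices and $2RLMD$ residual parameters. The usual dense network is the case $R=1$. For an integer $r\ge1$, we train $r^2$ such networks separately, with shapes $(iL,jM,jD)$ for $1\le i,j\le r$, and combine their outputs at training step $k$ into
\begin{equation}\label{eq:hat}
\hat y_k:=\sum_{i,j=1}^r\lambda_i\lambda_j\,y^{(i,j)}_k,\qquad \lambda_i:=\frac{(-1)^{r-i}\,i^r}{i!\,(r-i)!}.
\end{equation}
For $r=1$ this is the output of a single network. The target $Y_k$ is the output of the infinitely large \emph{dense} ResNet, so it does not depend on the design.

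\begin{theorem}[Main Result, Informal]\label{thm:informal}
If $M\ge D$, then with high probability and up to logarithmic factors,
\[
\max_{k\le K}\|\hat y_k-Y_k\|_\infty\lesssim\frac1{L^r}+\frac1{D^r}+\frac1{\sqrt{RD}} .
\]
With $P$ residual parameters and $S$ streams in total, a suitable shape and a large enough $r$ give an error of at most $(SP)^{-1/4}P^\varepsilon$. Conversely, every predictor built from $S$ streams and $P$ residual parameters has an error of at least $c\,(SP)^{-1/4}$ on some task, however its weights are chosen.
\end{theorem}

The gain comes from treating fluctuations and bias separately. The fluctuations depend on the total dimension $RD$, which costs quadratically many parameters in one stream but only linearly many across streams. The bias depends on the size of each stream and does not average out. However, it has an expansion in $1/L$ and $1/D$ whose leading terms cancel in \eqref{eq:hat}. The streams can therefore be very small, and all the accuracy is recovered in the outputs.

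\subsection{Literature Review}
Chizat \cite{chizat} identified the MLU regime and proved the rate $L^{-1}+\sqrt{D/(LM)}$ for the hidden states. The limit $D\to\infty$ was quantified in \cite{ccm1}, giving the exponent $1/6$. In \cite{ccm2}, the limit was identified as a Gaussian mean ODE that sees the embeddings only through their Gram matrix, a fact that we use. The faster output rate was proved in \cite{gr} by a leave-one-layer-out argument. Theorem~\ref{thm:depth} below is a version of that estimate to every order. Other residual structures and their limits are studied in \cite{sliding}.

\paragraph{}Both parts of our construction have precedents. Jointly trained narrow branches \cite{littwin} and sparse wide layers \cite{golubeva} are known to reduce the distance to the infinite-width kernel at a fixed parameter count, and structured matrices can improve empirical scaling laws \cite{qiu}. The different effects of ensembling on finite-width bias and variance are discussed in \cite{bp}. The weights $\lambda_i$ are those of Richardson extrapolation \cite{sgo,tt}, and contrastive decoding of language models \cite{li} has been interpreted as an extrapolation in model size \cite{chang}. The closest mathematical precedent is the work of Chassagneux, Szpruch and Tse \cite{cst}, who expand the weak error of McKean--Vlasov particle systems and combine extrapolation with ensembles of small systems. Their dimension is fixed and their particles are exchangeable. Here the layers are ordered, they interact through a forward--backward system, and their dimension may be far larger than their number. Our lower bounds adapt standard arguments for sketching and one-way communication, as in \cite{iw}.

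\subsection{The Parameter Budget and the Shape of the Network}\label{sec:shape}
As in \cite{gr,ccm2}, we seek bounds that are uniform in the dimension of the data. Some such requirement is needed: if constants may depend on the input and output dimensions, one can use isometric embeddings and stop increasing $D$ at $\din+\dout$ \cite{ccm2}. As in \cite{kaplan}, $P$ does not count the embeddings, but Remark~\ref{rem:fast} shows that the gain is not an effect of this convention. Taking $M=D$ gives the following rates, up to logarithms.
\begin{center}
\begin{tabular}{llll}
\hline
Design & Shape & Error & Lower bound\\
\hline
One dense network \cite{gr,ccm1} & $R=1$, $D\asymp L^2$ & $P^{-1/5}$ & $P^{-1/4}$\\
One block-diagonal network & $R\asymp L\asymp D$ & $P^{-1/4}$ & \\
$r^2$ dense networks & $R=1$, $L\le P^\varepsilon$ & $P^{-1/4+\varepsilon}$ & $P^{-1/4}$\\
$r^2$ block-diagonal networks & $L,D\le P^\varepsilon$ & $P^{-1/2+\varepsilon}$ & $P^{-1/2}$\\
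\hline
\end{tabular}
\end{center}
In particular, approximating the infinitely deep limit does not force the relation $D\asymp L^2$, or any other fixed power law for the depth.

\subsection{Our Contributions}
\begin{itemize}
\item \emph{Optimal scaling law.} We match upper and lower bounds, up to a factor $P^\varepsilon$, over the whole range from dense networks to networks with $P$ streams (Corollary~\ref{cor:law}).
\item \emph{Lower bounds beyond gradient descent.} No dense ResNet has an exponent above $1/4$, and no learner with $B$ bits of memory has an error below order $B^{-1/2}$ (Theorem~\ref{thm:lower}).
\item \emph{Output rates to every order.} Theorems~\ref{thm:depth} and~\ref{thm:main} hold for exact stochastic gradient descent (SGD) over a fixed number of steps. With clipping and a bounded activation, they hold over a bounded training time, with only polylogarithmic dependence on the number of steps.
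\end{itemize}

\section{Parallel ResNets at Infinity}
We write $|\cdot|$ for the Euclidean or Frobenius norm. Hidden states are normalised to have Euclidean norm of order one, as in \cite{ccm2}. Multiplying all weights, hidden states and adjoint variables by $\sqrt D$ recovers the convention of \cite{gr}. We fix $r\ge1$, $T>0$ and constants $\Lambda_0,\Lambda_1,\ldots\ge1$. For a failure probability $\delta\in(0,1)$, let
\[
\lo:=\log\frac{eRLM(K+1+\dout)}{\delta}.
\]

\subsection{Tasks and Parameter Initialisation}
\begin{assumption}[Task]\label{as:task}
Step $k\in\{0,\ldots,K\}$ has a deterministic input $x_k\in\R^{\din}$, step size $\eta_k\ge0$ and smooth loss $\ell_k:\R^{\dout}\to\R$. They satisfy $|x_k|\le1$, $\sum_k\eta_k\le T$ and
\[
|\dd^q\ell_k(y)[u_1,\ldots,u_q]|\le\Lambda_q\|u_1\|_\infty\cdots\|u_q\|_\infty,\qquad q\ge1.
\]
\end{assumption}
A step with $\eta_k=0$ is a test query. Cross-entropy satisfies the assumption uniformly in $\dout$, since its higher derivatives are cumulants under the softmax distribution. For convex losses, the pseudometric of \cite{gr} obeys $d_\ell(y,y')\le\sqrt{\Lambda_2}\|y-y'\|_\infty$. Our upper bounds therefore also control the Fisher--Rao distance.

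Let $\mathcal V$ be the list of vectors $v_k:=(x_k,0)$ and $w_\alpha:=(0,e_\alpha)$ in $\R^{\din+\dout}$, for $k\le K$ and $\alpha\le\dout$.
\begin{assumption}[Initialisation]\label{as:init}
The residual weights are i.i.d.\ standard Gaussian. Independently of them, the matrices $\mathsf E^s:=[W^s_{\mathrm{in},0},W^s_{\mathrm{out},0}]$ have rows $\mathsf e^s_i/\sqrt D$. Here the $\mathsf e^s_i$ are i.i.d.\ copies of a vector $\mathsf e$ with
\[
\E[\mathsf e\mathsf e^\top]=I,\qquad\|\mathsf e\cdot v\|_{L^p}\le\Lambda_0\sqrt{\lo+p}\qquad(v\in\mathcal V,\ p\ge1).
\]
In \eqref{eq:hat}, the law of $\mathsf e$ is the same for all $j$, and networks with the same $j$ share their initial embeddings.
\end{assumption}
Standard Gaussian embeddings are the main example.

\subsection{Model Set-Up}
Let $\cl$ be a clipping function, $g(p,q):=\rho'(p)\cl(q)$ and $G_k:=\nabla\ell_k(y_k)$. Dropping the stream index, the passes at step $k$ are
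\begin{align*}
h_{0,k}&=W_{\mathrm{in},k}x_k,& h_{l,k}&=h_{l-1,k}+\frac1{LM}\sum_{m=1}^M\phi^{lm}_k\rho(p^{lm}_k),& p^{lm}_k&=\psi^{lm}_k\cdot h_{l-1,k},\\
a_{L,k}&=W_{\mathrm{out},k}G_k,& a_{l-1,k}&=a_{l,k}+\frac1{LM}\sum_{m=1}^M\psi^{lm}_kg(p^{lm}_k,q^{lm}_k),& q^{lm}_k&=\phi^{lm}_k\cdot a_{l,k}.
\end{align*}
The streams interact through $y_k=\frac1R\sum_s(W^s_{\mathrm{out},k})^\top h^s_{L,k}$. For a fixed $\kappa\in[0,1]$, the updates are
\begin{align*}
\phi^{lm}_{k+1}&=\phi^{lm}_k-\eta_k\,\rho(p^{lm}_k)\,a_{l,k},&\psi^{lm}_{k+1}&=\psi^{lm}_k-\eta_k\,g(p^{lm}_k,q^{lm}_k)\,h_{l-1,k},\\
W_{\mathrm{in},k+1}&=W_{\mathrm{in},k}-\kappa\eta_k\,a_{0,k}x_k^\top,&W_{\mathrm{out},k+1}&=W_{\mathrm{out},k}-\kappa\eta_k\,h_{L,k}G_k^\top.
\end{align*}
If $\cl$ is the identity, this is SGD with learning rate $RLM\eta_k$ for the residual weights and $\kappa R\eta_k$ for the embeddings.

\begin{assumption}[Activation]\label{as:rho}
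The functions $\rho$ and $\cl$ are smooth, and one of the following holds.
\begin{itemize}
\item[(C)] \emph{Clipped training:} $\|\rho^{(q)}\|_\infty\vee\|\cl^{(q)}\|_\infty\le\Lambda_q$ for all $q\ge0$.
\item[(E)] \emph{Exact training:} $\cl$ is the identity, $|\rho(0)|\le\Lambda_0$ and $\|\rho^{(q)}\|_\infty\le\Lambda_q$ for all $q\ge1$.
\end{itemize}
\end{assumption}
Case (E) includes GELU and SiLU. Constants $C$ may change from line to line. They depend only on $r$, $T$ and finitely many $\Lambda_q$, and in case (E) also on $K$.

\paragraph{Histories and layer maps.} Following \cite{gr}, a \emph{history} is a sequence $Z=(H_k,A_k)_{k\le K}$ of pairs of vectors. We set $|Z_k|:=|H_k|+|A_k|$ and $\|Z\|:=\max_k|Z_k|$. A neuron with initial weights $(\psi,\phi)$, trained along $Z$, has features $X_k=(P_k,Q_k)$ given by
\begin{equation}\label{eq:feat}
P_k=\psi\cdot H_k-\sum_{j<k}\eta_j(H_j\cdot H_k)g(X_j),\qquad Q_k=\phi\cdot A_k-\sum_{j<k}\eta_j(A_j\cdot A_k)\rho(P_j).
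\end{equation}
Its contribution to the two passes is $\mathsf n_k(Z):=(\phi\rho(P_k),\psi g(X_k))-\mathring{\mathsf n}_k(Z)$, where
\[
\mathring{\mathsf n}_k(Z):=\sum_{j<k}\eta_j\big(\rho(P_j)\rho(P_k)A_j,\ g(X_j)g(X_k)H_j\big).
\]
A \emph{block} is one layer of one stream. With initial weights $\theta=(\Psi,\Phi)\in(\R^{D\times M})^2$, its \emph{layer map} is $f_\theta:=\frac1M\sum_m\mathsf n^m$. The mean layer map is $F:=\E\,\mathsf n$, for standard Gaussian $(\psi,\phi)$. Superscripts $H$ and $A$ denote the two components.

\subsection{Limiting Models}\label{sec:limit}
One system describes the finite networks, their limits and the models between them. Its data are vectors $b=(b^s_v)_{s\le R,\,v\in\mathcal V}$, layer maps $f^s_u$ for $u\in[0,1]$, and a probability measure
\[
\nu=\tau_0\,\mathrm{Leb}+\sum_{i=1}^n\tau_i\delta_{t_i}
\]
on $[0,1]$, with distinct $t_i\in(0,1)$. Its unknowns are histories $Z^s_t=(H^s_{t,k},A^s_{t,k})_k$ and outputs $y_k$:
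\begin{equation}\label{eq:sys}
\begin{aligned}
H^s_{t,k}&=b^s_{v_k}-\kappa\sum_{j<k}\eta_j(x_j\cdot x_k)A^s_{0,j}+\int_{[0,t)}f^{s,H}_{u,k}(Z^s_u)\,\nu(du),\\
y_{k,\alpha}&=\frac1R\sum_s\Big(b^s_{w_\alpha}-\kappa\sum_{j<k}\eta_jG_{j,\alpha}H^s_{1,j}\Big)\cdot H^s_{1,k},\\
A^s_{t,k}&=\sum_\alpha G_{k,\alpha}\Big(b^s_{w_\alpha}-\kappa\sum_{j<k}\eta_jG_{j,\alpha}H^s_{1,j}\Big)+\int_{(t,1]}f^{s,A}_{u,k}(Z^s_u)\,\nu(du).
\end{aligned}
\end{equation}
The finite network has $b^s_v=\mathsf E^sv$, $\tau_0=0$ and $L$ atoms of mass $1/L$, each carrying one block per stream. Both integrals exclude $t$, so the $l$-th atom sees $(h_{l-1},a_l)$, as it should.

The \emph{mean ODE} has $\nu=\mathrm{Leb}$ and $f^s_u=F$. We denote its output by $\mathcal Y(b)$, and by $\mathcal Y(\mathsf E)$ when $b^s_v=\mathsf E^sv$. It makes sense in any ambient dimension. The components of $(\psi,\phi)$ orthogonal to the span of a history are centred and independent of the features. Hence $F(Z)$ lies in that span, and $F$ commutes with linear isometries. It follows, as in \cite{ccm2}, that
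\begin{equation}\label{eq:gram}
\mathcal Y(b)\text{ depends on $b$ only through the inner products }b^s_v\cdot b^s_{v'} .
\end{equation}
The limit $Y$ is $\mathcal Y(b)$ for $b^s_v=v$. All streams then coincide, so $Y$ does not depend on $R$. It is the output of the Gaussian mean ODE of \cite{ccm2}, trained on our task.

\subsection{Statement of the Main Theorems}
The upper bounds require, for a large enough constant $C$,
\begin{equation}\label{eq:shape}
M\ge D\ge C\lo^4 .
\end{equation}

\begin{theorem}[Extrapolation in Depth]\label{thm:depth}
Suppose Assumptions~\ref{as:task}--\ref{as:rho} and \eqref{eq:shape} hold. Condition on embeddings with $\max_{s,v}|\mathsf E^sv|\le2$. Then, with probability at least $1-\delta$,
\[
\max_{k\le K}\Big\|\sum_{i=1}^r\lambda_iy^{(i,1)}_k-\mathcal Y_k(\mathsf E)\Big\|_\infty\le C\lo^C\Big(\frac1{L^r}+\frac1{\sqrt{RLM}}\Big).
\]
\end{theorem}

\begin{theorem}[Main Theorem]\label{thm:main}
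Suppose Assumptions~\ref{as:task}--\ref{as:rho} and \eqref{eq:shape} hold. Then, with probability at least $1-\delta$,
\[
\max_{k\le K}\|\hat y_k-Y_k\|_\infty\le C\lo^C\Big(\frac1{L^r}+\frac1{D^r}+\frac1{\sqrt{RD}}\Big).
\]
\end{theorem}

The lower bounds need only \emph{one-step tasks}. These have $\dout=1$ and $K=1$: one step of size $\eta$ is taken on $x_0$ with the loss $\ell_0(y)=y$, and $x_1$ is a test query.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Suppose Assumption~\ref{as:rho} holds, $\rho$ is not affine, and $\cl$ is odd and non-decreasing. There are $c>0$ and $\eta\in(0,T]$, depending only on $\rho,\cl,\kappa$ and $T$, with the following properties.
\begin{enumerate}
\item Consider $S$ streams of arbitrary shapes $(L_s,M_s,D_s)$ with $\sum_s2L_sM_sD_s\le P$. Let all their weights, including the embeddings, be arbitrary measurable functions of $x_0$ and a random seed. Let $\tilde y$ be any measurable function of $x_0$, the seed and the outputs of the streams at $x_1$. Then, on some one-step task with $\din=100\lceil\sqrt{SP}\rceil+1$,
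\[
\mathbb P\big(|\tilde y-Y_1|\ge c\,(SP)^{-1/4}\big)\ge1/4 .
\]
\item Consider any learner that computes $B\ge1$ bits from $x_0$ and a random seed, and then computes $\tilde y$ from these bits, the seed and $x_1$. Then, on some one-step task with $\din=10B+2$ and $|x_0|=|x_1|=1$,
\[
\mathbb P\big(|\tilde y-Y_1|\ge c\,B^{-1/2}\big)\ge1/4 .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Optimal Scaling Law]\label{cor:law}
Fix $\varepsilon\in(0,\frac12)$ and $\gamma\ge1$, and let $r=\lceil1/\varepsilon\rceil$. For all large $P$ and all $r^2\le S\le P$, there is a predictor \eqref{eq:hat} with at most $P$ residual parameters, at most $S$ streams and depth at most $P^\varepsilon$, such that the following holds under Assumptions~\ref{as:task}--\ref{as:rho}. On each task with $K,\dout\le P^\gamma$, where $K$ is fixed in case (E), with probability at least $1-P^{-\gamma}$,
\[
\max_{k\le K}\|\hat y_k-Y_k\|_\infty\le(SP)^{-1/4}P^\varepsilon .
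\]
By Theorem~\ref{thm:lower}, this is optimal up to a constant multiple of $P^\varepsilon$.
\end{corollary}

\begin{remark}[The cost of the embeddings]\label{rem:fast}
Assumption~\ref{as:init} allows a fast input embedding in the manner of \cite{ac}. Pad $\din\le P^2$ to a power of two, and let $O$ be the normalised Hadamard matrix with random column signs. Let $\mathsf e$ consist of $\sqrt{\din}$ times a uniformly chosen row of $O$, followed by $\dout$ independent signs. By Hoeffding's inequality, $\sqrt{\din}\max_k\|Ox_k\|_\infty\le C\sqrt\lo$ with probability at least $1-\delta$. The assumption then holds conditionally on $O$. For $\kappa=0$, a whole training step costs $\mathcal O(P+RD\dout+\din\log\din)$ operations. On the tasks of Theorem~\ref{thm:lower}(1), this is $\mathcal O(P\log P)$.
\end{remark}

\begin{remark}[Finite precision]
For $\kappa=0$, the predictor depends on the training data only through its $P$ residual weights. On the event constructed in the proof, the trained matrices have operator norm $\mathcal O(\sqrt M)$. Rounding their entries to multiples of $P^{-2}$ then changes a prediction by $\mathcal O(P^{-1})$. Hence $\mathcal O(P\log P)$ bits suffice, and the exponent in Theorem~\ref{thm:lower}(2) is also sharp.
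\end{remark}

\subsection{Sketch Proof}
\paragraph{Depth as a sample size.} Give each layer an independent uniform position in $[0,1]$. Sorting the positions does not change the law of the network, but the output is now a symmetric function of $L$ i.i.d.\ samples. The discretisation error and the sampling error become a single bias.

\paragraph{Inserting layers.} Start from the mean ODE, insert a random layer with multiplier $\tau_i$, and slow the ODE down by $\tau_i$. In expectation, the first-order effect vanishes. Inserting $q$ layers therefore has a joint effect of order $L^{-2q}$, and there are about $L^q$ ways to choose them. This gives an expansion in $1/L$ (Lemma~\ref{lem:extra}). The same lemma, applied to the rows of the embeddings, gives the expansion in $1/D$.

\paragraph{Derivatives of every order.} The expansion needs bounds on high derivatives in the multipliers. Direct estimates lose a factor $\sqrt M$ per derivative, because a perturbation could be concentrated on one neuron. We exclude this by deleting that neuron, in the tradition of \cite{ek}. The resulting estimate contains the quantity being estimated, but with the small factor $\tau_i\le1/L$, so it closes (Proposition~\ref{prop:deriv}).

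\paragraph{Proof Layout.} Sections~\ref{sec:prop}--\ref{sec:proofs} prove the upper bounds in case (C), and the lower bounds in both cases. Appendix~\ref{app:exact} deduces the upper bounds in case (E).

\section{How Perturbations Propagate through Depth and Training}\label{sec:prop}
Throughout this section we assume (C) and \eqref{eq:shape}.

\subsection{Preliminary Layer Estimates}
Fix a neuron. For a direction $V=(V^H_k,V^A_k)_k$ in the space of histories, let $\langle V\rangle_{k,p}$ be the $L^p$-norm of
\[
j\mapsto|V_j|+|\psi\cdot V^H_j|+|\phi\cdot V^A_j|
\]
with respect to the measure $\delta_k+\sum_{j<k}\eta_j\delta_j$. In the next two lemmas, constants may also depend on a bound $C_B$ for the histories.

\begin{lemma}[One neuron]\label{lem:neuron}
Let $\|Z\|\le C_B$, $q\ge1$ and $p_1,\ldots,p_q\in[1,\infty]$ with $\sum_a1/p_a\le1$. The $q$-th derivatives of $X_k$, $\rho(P_k)$, $g(X_k)$ and $\mathring{\mathsf n}_k$ with respect to $Z$, in the directions $V_1,\ldots,V_q$, are bounded by $C_q\Pi_k$, where $\Pi_k:=\prod_a\langle V_a\rangle_{k,p_a}$.
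\end{lemma}
\begin{proof}
Exchanging sums gives $\sum_{j<k}\eta_j\langle V\rangle^p_{j,p}\le(1+T)\langle V\rangle^p_{k,p}$, with the obvious version for $p=\infty$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\sum_{j<k}\eta_j\prod_a\big(\langle V_a\rangle_{j,p_a}+\langle V_a\rangle_{k,p_a}\big)\le C_q\Pi_k .
\end{equation}
We argue by induction on $q$, differentiating \eqref{eq:feat}. The terms $\psi\cdot H_k$ and $\phi\cdot A_k$ contribute at most $\Pi_k$ if $q=1$, and zero otherwise. In the $j$-th summand, a direction $V_a$ that falls on the inner product costs at most $C(|V_{a,j}|+|V_{a,k}|)$. A group of fewer than $q$ directions that falls on $X_j$ costs at most a constant times the product of the corresponding $\langle V_a\rangle_{j,p_a}$. All derivatives of $\rho$ and $g$ are bounded, so \eqref{eq:holder} gives
\[
|\dd^qX_k|\le C_q\Pi_k+C\sum_{j<k}\eta_j|\dd^qX_j| .
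\]
The discrete Gr\"onwall inequality and \eqref{eq:holder} prove the claim for $X_k$. The other claims follow from the chain rule and \eqref{eq:holder}.
\end{proof}

Call a block \emph{good} if $\|\Psi\|_{\mathrm{op}}\vee\|\Phi\|_{\mathrm{op}}\le3\sqrt M$. As $D\le M$, a block is bad with probability at most $2e^{-M/2}$ \cite[Section~7.3]{vershynin}. Set
\[
\tilde f_\theta:=\mathbf 1_{\{\theta\text{ good}\}}f_\theta,\qquad\tilde F:=\E\tilde f_\theta .
\]
A layer map is \emph{admissible} if it is $0$, $F$, $\tilde F$, or $f_\theta$ for a good $\theta$, possibly with one of its $M$ terms omitted. For a good block, define
\begin{equation}\label{eq:star}
\|V\|_*:=\|V\|+\max_{m,k}\big(|\psi^m\cdot V^H_k|+|\phi^m\cdot V^A_k|\big)\le4\sqrt M\,\|V\| .
\end{equation}
For the maps $0$, $F$ and $\tilde F$, let $\|V\|_*:=\|V\|$.

\begin{lemma}[One layer]\label{lem:layer}
Let $f$ be admissible. Then $f^H_k$ does not depend on $A_k$, and every history satisfies
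\begin{equation}\label{eq:growth}
|f_k(Z)|\le C\Big(1+\sum_{j<k}\eta_j|Z_j|\Big),
\end{equation}
with $C$ independent of $C_B$. If $\|Z\|\le C_B$ and $q\ge1$, then
\begin{equation}\label{eq:tame}
|\dd f_k[V]|\le C\Big(|V_k|+\sum_{j<k}\eta_j|V_j|\Big),\qquad\|\dd^qf[V_1,\ldots,V_q]\|\le C_q\|V_1\|\prod_{a\ge2}\|V_a\|_* .
\end{equation}
Moreover, for good blocks $\theta,\theta'$, any neuron $\mathsf n$ of $\theta$ and any $q\ge0$,
\begin{gather}
\frac1M\|\dd^q\mathsf n[V_1,\ldots,V_q]\|\le\frac{C_q}{\sqrt M}\prod_a\|V_a\|_*,\label{eq:one}\\
\|f_\theta(Z)-f_{\theta'}(Z)\|\le\frac{C|\theta-\theta'|}{\sqrt M},\qquad\|F(Z)-\tilde F(Z)\|\le Ce^{-M/5}.\label{eq:lip}
\end{gather}
\end{lemma}
\begin{proof}
The first claim is immediate from \eqref{eq:feat}. Write $\mathrm{rms}$ for the root mean square over the neurons. In a good block, for scalars $u^m$ and a vector $z$,
\[
\Big|\frac1M\sum_m\phi^mu^m\Big|\le3\,\mathrm{rms}(u^m),\qquad\mathrm{rms}(\phi^m\cdot z)\le3|z|,
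\]
and likewise for $\psi^m$. Both inequalities survive the omission of a term. Since $\rho$ and $g$ are bounded, the first gives \eqref{eq:growth}. The second gives $\mathrm{rms}\,\langle V\rangle_{k,1}\le C(|V_k|+\sum_{j<k}\eta_j|V_j|)$, while $\langle V\rangle_{k,\infty}\le\|V\|_*$. Lemma~\ref{lem:neuron} with exponents $(1,\infty,\ldots,\infty)$ now gives \eqref{eq:tame}. As $|\psi^m|\vee|\phi^m|\le3\sqrt M$, it also gives \eqref{eq:one}.

For $F$, replace $\mathrm{rms}$ by the $L^2$-norm and use $|\E[\phi u]|\le\|u\|_{L^2}$. With all $p_a=q$, Gaussian moment bounds give $\|\Pi_k\|_{L^4}\le C_q\prod_a\|V_a\|$. This proves \eqref{eq:growth} and \eqref{eq:tame} for $F$, in any ambient dimension.

The map $\tilde F$ inherits \eqref{eq:growth} and the first bound of \eqref{eq:tame} by averaging. Also $F-\tilde F=\E[\mathbf 1_{\{\theta\text{ bad}\}}\mathsf n^1]$. By the Cauchy--Schwarz inequality, its $q$-th derivative is at most $C_q\sqrt De^{-M/4}\prod_a\|V_a\|$ for every $q\ge0$. This gives the remaining claims about $\tilde F$.

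Finally, Gr\"onwall's inequality in \eqref{eq:feat} shows that $X_k$ is $C$-Lipschitz in $(\psi,\phi)$. The features of $\theta$ and $\theta'$ thus differ by at most $C|\theta-\theta'|/\sqrt M$ in $\mathrm{rms}$. Changing the prefactors $\phi^m,\psi^m$ in $\mathsf n^m$ costs the same amount, which proves \eqref{eq:lip}.
\end{proof}

\subsection{Stability}
Write $U=(Z,y)$, and write \eqref{eq:sys} as $U=\mathcal T(U)$. Let $\|Z^s\|:=\sup_t\|Z^s_t\|$, $\|y\|:=\max_k\|y_k\|_\infty$ and $\|U\|:=\|y\|\vee\max_s\|Z^s\|$. We call the terms of \eqref{eq:sys} outside the integrals the \emph{boundary terms}. By Assumption~\ref{as:task}, $\nabla\ell_k$ is bounded, with bounded derivatives, as a map from $\ell^\infty$ to $\ell^1$. On bounded sets, the boundary terms therefore have derivatives of every order in $(U,b)$ that are bounded independently of all dimensions.

A \emph{source of size} $(\epsilon^s)_{s\le R}$ is an additive term bounded by $\epsilon^s$ in the equations of stream $s$, and by $\bar\epsilon:=\frac1R\sum_s\epsilon^s$ in the equation for $y$.

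\begin{lemma}[Stability]\label{lem:stab}
Suppose that $\max_{s,v}|b^s_v|\le3$ and that all layer maps are admissible, and equal to one of $F,\tilde F$ away from the points $t_i$. Then \eqref{eq:sys} has a unique solution $U$. It is smooth in $(\tau_0,\ldots,\tau_n,b)$ and satisfies $\|U\|\le C_B$ for a constant $C_B$. Let $\mathcal S$ be a source of size $(\epsilon^s)$, and let $\dot U=(\dot Z,\dot y)$ be either
\begin{enumerate}
\item the difference $U'-U$, where $\|U'\|\le C_B$ and $U'=\mathcal T(U')+\mathcal S$, or
\item a bounded solution of $\dot U=\dd\mathcal T(U)[\dot U]+\mathcal S$.
\end{enumerate}
Then $\|\dot Z^s\|\le C(\epsilon^s+\bar\epsilon)$ and $\|\dot y\|\le C\bar\epsilon$.
\end{lemma}
\begin{proof}
At step $k$, one solves for $H$ upwards in depth, then for $y$, then for $A$ downwards. Between consecutive points $t_i$, each pass is an ODE whose vector field is smooth and, by \eqref{eq:growth}, bounded. This gives existence, uniqueness and smoothness. By \eqref{eq:growth}, $z_k:=\sup_{s,t}|Z^s_{t,k}|$ satisfies $z_k\le C(1+\sum_{j<k}\eta_jz_j)$. Gr\"onwall's inequality bounds $Z$, and hence $y$.

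In either of the two cases, put
\[
e^s_k:=\sup_t|\dot Z^s_{t,k}|+\|\dot y_k\|_\infty,\qquad\pi^s_k:=\epsilon^s+\sum_{j<k}\eta_je^s_j,
\]
and denote averages over $s$ by a bar. The first bound of \eqref{eq:tame} gives
\[
|\dot H^s_{t,k}|\le C\pi^s_k+C\int_{[0,t)}|\dot H^s_{u,k}|\,\nu(du).
\]
Hence $\sup_t|\dot H^s_{t,k}|\le C\pi^s_k$, and so $\|\dot y_k\|_\infty\le C\bar\pi_k$. The same argument downwards in depth gives $\sup_t|\dot A^s_{t,k}|\le C(\pi^s_k+\bar\pi_k)$. Thus $e^s_k\le C(\pi^s_k+\bar\pi_k)$. Averaging over $s$ and applying Gr\"onwall's inequality in $k$ gives $\bar e_k\le C\bar\epsilon$. A second application, for fixed $s$, gives $e^s_k\le C(\epsilon^s+\bar\epsilon)$.
\end{proof}

\subsection{Leave-One-Neuron-Out}
The \emph{hybrid network} is the system \eqref{eq:sys} with $f^s_{t_i}=\tilde f_{\theta^s_i}$, for independent Gaussian blocks $\theta^s_i$, and with $f^s_u=\tilde F$ elsewhere. We write $\partial^J$ for a partial derivative of order $|J|$ in $(\tau_0,\ldots,\tau_n)$.

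\begin{proposition}[Derivatives in the multipliers]\label{prop:deriv}
There is a constant $L_0$ such that the following holds for $L\ge L_0$. Fix $b$ with $\max|b^s_v|\le3$, a number $n\le rL$, positions $t_i$, and multipliers with $\tau_1,\ldots,\tau_n\le1/L$. Then the hybrid network satisfies, for $1\le|J|\le2r$,
\[
\|\partial^JU\|\le CM^C\quad\text{surely},\qquad\E\|\partial^JU\|\le C\lo^C .
\]
\end{proposition}
\begin{proof}
Let $N_{-1}:=0$, $N_0:=1$ and
\[
N_q:=1+\max_{1\le|J|\le q}\Big(\|\partial^JU\|\vee\max_{s,i}\|\partial^JZ^s_{t_i}\|_*\Big),
\]
where each starred norm is that of the layer map at $(s,t_i)$.

\emph{Step 1: The differentiated system.} For $|J|=q\ge1$,
\begin{equation}\label{eq:diff}
\partial^JU=\dd\mathcal T(U)[\partial^JU]+\mathcal S_J(U).
\end{equation}
Here $\mathcal S_J(U)$ is a sum of a bounded number of terms of three kinds.
\begin{itemize}
\item Integrals against $\nu$ of $\dd^jf_u(Z_u)[\partial^{J_1}Z_u,\ldots,\partial^{J_j}Z_u]$, with $j\ge2$ and $\sum_a|J_a|=q$.
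\item Terms in which one derivative falls on $\nu$, which is linear in the multipliers. They have the same form, with $j\ge0$ and $\sum_a|J_a|=q-1$, and with $\nu$ replaced by $\mathrm{Leb}$ or some $\delta_{t_i}$.
\item Derivatives of order at least two of the boundary terms, applied to derivatives of $U$.
\end{itemize}
All of them involve only derivatives of $U$ of order below $q$. By \eqref{eq:tame} and Lemma~\ref{lem:stab},
\begin{equation}\label{eq:euclid}
\|\partial^JU\|\le CN_{q-1}^q .
\end{equation}
With \eqref{eq:star}, this gives $N_q\le C\sqrt MN^q_{q-1}$, which proves the first claim.

\emph{Step 2: Deleting a neuron.} Fix a neuron $\mathsf n$, with weights $(\psi,\phi)$, in the block $\theta^s_i$. Let $U'=\mathcal T'(U')$ be the system that uses the untruncated maps $f_\theta$ in all blocks and omits the term of this neuron. As a function of the multipliers, $U'$ is independent of $(\psi,\phi)$.

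Work on the event that all blocks are good. Then Lemma~\ref{lem:stab} applies to $\mathcal T'$, and $U=\mathcal T'(U)+\mathcal N$. The term $\mathcal N$ adds the two components of $\tau_i\mathsf n(Z^s_{t_i})/M$ to stream $s$, above and below $t_i$ respectively. We claim that $E^J:=\partial^JU-\partial^JU'$ satisfies
\begin{equation}\label{eq:loo}
\|E^J\|\le\frac C{\sqrt M}\Big(\frac{N_q}L+N_{q-1}^C\Big),\qquad|J|=q\le2r .
\end{equation}
For $q=0$, this follows from \eqref{eq:one} and Lemma~\ref{lem:stab}(1). Let $q\ge1$, and assume the claim at lower orders. Using \eqref{eq:star}, we then have
\begin{equation}\label{eq:lower}
\|E^{J'}\|\le\frac{CN_{q-1}^C}{\sqrt M}\quad(0\le|J'|<q),\qquad N'_{q-1}\le CN^C_{q-1},
\end{equation}
where $N'_{q-1}$ is defined from $U'$ as $N_{q-1}$ is from $U$. Subtracting the differentiated equations for $U$ and $U'$ gives
\[
E^J=\dd\mathcal T'(U')[E^J]+\big(\dd\mathcal T'(U)-\dd\mathcal T'(U')\big)[\partial^JU]+\partial^J\mathcal N+\mathcal S'_J(U)-\mathcal S'_J(U'),
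\]
with $\mathcal S'_J$ defined from $\mathcal T'$ as in \eqref{eq:diff}. We bound the three sources in turn.
\begin{itemize}
\item The first is an integral of second derivatives along the segment from $U'$ to $U$. Placing $U-U'$ in the first slot of \eqref{eq:tame} bounds it by $C\|U-U'\|N_q\le CN_q/(L\sqrt M)$.
\item In $\partial^J\mathcal N$, the only term containing a derivative of $U$ of order $q$ carries the factor $\tau_i\le1/L$. By \eqref{eq:one}, this source is at most $CM^{-1/2}(N_q/L+N^q_{q-1})$.
\item In each term of $\mathcal S'_J$, pass from $U$ to $U'$ one argument at a time, including the base point. Each resulting term has one argument $E^{J'}$ with $|J'|<q$, which we place in the first slot of \eqref{eq:tame}. By \eqref{eq:lower}, the total is at most $CM^{-1/2}N_{q-1}^C$.
\end{itemize}
Lemma~\ref{lem:stab}(2) now gives \eqref{eq:loo}.

\emph{Step 3: Closing the estimate.} Conditionally on the other neurons, $\psi\cdot\partial^JH'^{\,s}_{t_i,k}$ and $\phi\cdot\partial^JA'^{\,s}_{t_i,k}$ are centred Gaussians with standard deviation at most $\|\partial^JU'\|$. There are at most $e^{C\lo}$ choices of the neuron, $k$ and $J$. For any $\gamma\ge1$, outside an event of probability $e^{-\gamma\lo}$, all these variables are therefore at most $C_\gamma\sqrt\lo\,\|\partial^JU'\|$ in absolute value.

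When all blocks are good, \eqref{eq:euclid} for $U'$ and \eqref{eq:lower} give $\|\partial^JU'\|\le CN^C_{q-1}$. Replacing $U'$ by $U$ changes each projection by at most $3\sqrt M\|E^J\|$. Taking the maximum over the neurons, and using \eqref{eq:euclid} and \eqref{eq:loo}, we obtain
\[
N_q\le C_\gamma\sqrt\lo\,N_{q-1}^C+\frac{C_*}LN_q,\qquad1\le q\le2r,
\]
with $C_*$ independent of $\gamma$. As $N_q$ is finite, the last term can be absorbed for $L\ge L_0:=2C_*$. By induction, $N_{2r}\le C_\gamma\lo^C$.

The exceptional event has probability at most $e^{-\gamma\lo}+2rRLe^{-M/2}$, and on it we use the sure bound $CM^C$. By \eqref{eq:shape}, its contribution to the expectation is bounded once $\gamma$ is a large enough constant.
\end{proof}

\section{Extrapolation of the Bias}\label{sec:extra}
The weights in \eqref{eq:hat} satisfy
\begin{equation}\label{eq:weights}
\sum_{i=1}^r\lambda_i=1,\qquad\sum_{i=1}^r\lambda_i\,i^{-a}=0\quad(1\le a<r).
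\end{equation}
Indeed, $r!\sum_i\lambda_ii^{-a}$ is the $r$-th forward difference of $x^{r-a}$ at zero.

\begin{lemma}[Extrapolation]\label{lem:extra}
Let $N\ge r$. For $0\le n\le rN$, let $u_n$ be a $C^{2r}$ function on $\{\tau\in[0,1/N]^n:\sum_i\tau_i\le1\}$. Suppose that
\begin{enumerate}
\item $u_n$ is symmetric and $u_n(\tau_1,\ldots,\tau_{n-1},0)=u_{n-1}(\tau_1,\ldots,\tau_{n-1})$;
\item $\partial_iu_n=0$ wherever $\tau_i=0$;
\item all partial derivatives of orders $1,\ldots,2r$ are bounded by $\mathsf K$.
\end{enumerate}
Then
\[
\Big|\sum_{i=1}^r\lambda_i\,u_{iN}\Big(\frac1{iN},\ldots,\frac1{iN}\Big)-u_0\Big|\le\frac{C\mathsf K}{N^r}.
\]
\end{lemma}
\begin{proof}
Fix $N\le n\le rN$. Put $\tau=1/n$ and $\mathsf u(j):=u_j(\tau,\ldots,\tau)$ for $j\le n$. By (1), the forward difference $\Delta^q\mathsf u(j)$ is obtained from $u_{q+j}$ by taking the increment from $0$ to $\tau$ in each of its first $q$ variables. Property (2) is preserved by differentiation in the other variables. Applying Taylor's formula in each variable therefore gives, for $q\le r$ and $q+j\le n$,
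\[
\Delta^q\mathsf u(j)=\tau^{2q}\int_{[0,1]^q}\prod_{a=1}^q(1-\sigma_a)\,\big(\partial_1^2\cdots\partial_q^2u_{q+j}\big)(\tau\sigma,\tau,\ldots,\tau)\,d\sigma .
\]
Newton's formula with remainder reads
\[
\mathsf u(n)=u_0+\sum_{q=1}^{r-1}\binom nq\Delta^q\mathsf u(0)+\sum_{j=0}^{n-r}\binom{n-1-j}{r-1}\Delta^r\mathsf u(j).
\]
The weights in the last sum add up to $\binom nr$, so that sum is at most $\mathsf Kn^{-r}$ in absolute value.

For $1\le q<r$, write $\Delta^q\mathsf u(0)=\tau^{2q}\omega_q(\tau)$. The function $\omega_q$ is defined on $[0,1/N]$ and does not depend on $n$. Its derivatives up to order $r-q$ are bounded by $C\mathsf K$. Also $\binom nq\tau^{2q}=\frac{\tau^q}{q!}\prod_{a<q}(1-a\tau)$. Expanding each $\omega_q$ at zero yields
\[
\mathsf u(n)=u_0+\sum_{a=1}^{r-1}c_an^{-a}+\mathcal O(\mathsf Kn^{-r}),
\]
with coefficients $c_a$ independent of $n$. Now take $n=iN$ and use \eqref{eq:weights}.
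\end{proof}

\section{Proof of the Main Theorems}\label{sec:proofs}
Each upper bound intersects a bounded number of events. Dividing $\delta$ by a constant, or multiplying $L,M,D$ by a factor of at most $r$, changes $\lo$ by at most a constant factor. We do so without comment. We treat one coordinate $y_{k,\alpha}$ at a time, since $\lo$ allows a union bound over $(k,\alpha)$.

\subsection{Proof of Theorem~\ref{thm:depth}}
The probability that some block of the $r$ networks is bad is at most $2r^2RLe^{-M/2}$. By \eqref{eq:shape}, this is at most $\frac\delta2L^{-r}$. If all blocks are good, the outputs are bounded by $C_B$. We may therefore assume $L\ge L_0\vee r$.

\paragraph{The bias.} In the hybrid network with $b^s_v=\mathsf E^sv$, let the positions $t_i$ be i.i.d.\ uniform, and set $\tau_0=1-\sum_{i\ge1}\tau_i$. Define $u_n(\tau_1,\ldots,\tau_n):=\E\,y_{k,\alpha}$. We check the hypotheses of Lemma~\ref{lem:extra} with $N=L$. The first holds by construction. Proposition~\ref{prop:deriv} justifies differentiating under the expectation, and gives the third with $\mathsf K=C\lo^C$.

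For the second, let $\tau_i=0$. Then neither $U$ nor $\dd\mathcal T(U)$ depends on $t_i$ or on $(\theta^s_i)_s$. The derivative $\dot U:=(\partial_{\tau_i}-\partial_{\tau_0})U$ solves the linearised system, with sources
\[
\mathbf 1_{\{t_i<t\}}\tilde f^H_{\theta^s_i}(Z^s_{t_i})-\int_0^t\tilde F^H(Z^s_u)\,du,\qquad\mathbf 1_{\{t_i>t\}}\tilde f^A_{\theta^s_i}(Z^s_{t_i})-\int_t^1\tilde F^A(Z^s_u)\,du .
\]
For every $t$, both have mean zero over $t_i$ and $(\theta^s_i)_s$. The corresponding mean of $\dot U$ thus solves the linearised system with no source, and vanishes by Lemma~\ref{lem:stab}.

Sorting the positions shows that $u_n(1/n,\ldots,1/n)$ is the expected output $\E\,\tilde y^{[n]}_{k,\alpha}$ of the network of depth $n$ with its bad blocks removed. By \eqref{eq:lip} and Lemma~\ref{lem:stab}, $|u_0-\mathcal Y_{k,\alpha}(\mathsf E)|\le Ce^{-M/5}\le CL^{-r}$. Hence
\begin{equation}\label{eq:biasL}
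\Big|\sum_i\lambda_i\,\E\,\tilde y^{[iL]}_{k,\alpha}-\mathcal Y_{k,\alpha}(\mathsf E)\Big|\le C\lo^CL^{-r}.
\end{equation}

\paragraph{The fluctuation.} Take two initialisations $\theta,\theta'$ of the network of depth $n=iL$, with all blocks good. By \eqref{eq:lip}, the trajectory of one solves the equations of the other with a source of size $\epsilon^s=\frac C{n\sqrt M}\sum_l|\theta^s_l-\theta'^{\,s}_l|$. Lemma~\ref{lem:stab} and the Cauchy--Schwarz inequality give
\[
\|y-y'\|\le C\bar\epsilon\le\frac{C|\theta-\theta'|}{\sqrt{RLM}} .
\]
Extend $y_{k,\alpha}$ from this set of initialisations to a function on the whole space, with the same Lipschitz constant and the same bound $C_B$. By Gaussian concentration, the extension lies within $C\sqrt{\lo/(RLM)}$ of its mean, with probability at least $1-e^{-\lo}/r$. That mean differs from $\E\,\tilde y^{[n]}_{k,\alpha}$ by at most $2C_B$ times the probability of a bad block. Together with \eqref{eq:biasL}, this proves the theorem.\qed

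\subsection{Proof of Theorem~\ref{thm:main}}
We use Burkholder's inequality in the form $\|\sum_id_i\|_{L^p}\le p\,(\sum_i\|d_i\|^2_{L^p})^{1/2}$, for martingale differences $d_i$ and $p\ge2$. Let $\xi_i:=1\vee\max_{s,v}|\mathsf e^s_i\cdot v|$. The maximum has at most $e^\lo$ terms, so Assumption~\ref{as:init} with exponent $p+\lo$ gives
\begin{equation}\label{eq:xi}
\|\xi_i\|_{L^p}\le C\sqrt{\lo+p}.
\end{equation}

\paragraph{Step 1: Reduction to the mean ODE.} Let $\mathsf E^{(j)}$ denote the embeddings with $jD$ rows. Each $|\mathsf E^{(j),s}v|^2$ has mean at most one, and its deviation from the mean has $L^p$-norm at most $Cp(\lo+p)/\sqrt D$. By Markov's inequality with $p=C\lo$ and \eqref{eq:shape}, all $|\mathsf E^{(j),s}v|$ are at most $2$ with probability at least $1-\delta/3$.

Fix a smooth $\chi:\R\to[0,1]$ that equals one on $[0,4]$ and vanishes on $[9,\infty)$. Let $\tilde{\mathcal Y}(b)$ be $\mathcal Y_{k,\alpha}$ evaluated at the vectors $\chi(|b^s_v|^2)b^s_v$. It still satisfies \eqref{eq:gram}, and it agrees with $\mathcal Y_{k,\alpha}$ on the event above. Apply Theorem~\ref{thm:depth} for each $j$. It remains to prove that, with probability at least $1-\delta/3$ and for all $(k,\alpha)$,
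\begin{equation}\label{eq:goal}
\Big|\sum_j\lambda_j\tilde{\mathcal Y}(\mathsf E^{(j)})-Y_{k,\alpha}\Big|\le C\lo^C\Big(\frac1{D^r}+\frac1{\sqrt{RD}}\Big).
\end{equation}

\paragraph{Step 2: Derivatives in the embeddings.} For a direction $\beta$, write $\|\beta\|:=\max_{s,v}|\beta^s_v|$. We claim that, in any ambient dimension, at every $b$ and for $1\le q\le4r$,
\begin{equation}\label{eq:db}
|\dd^q\tilde{\mathcal Y}(b)[\beta_1,\ldots,\beta_q]|\le C\prod_a\|\beta_a\|,
\end{equation}
with an extra factor $1/R$ if all the $\beta_a$ are supported on one stream $s_0$.

The map $z\mapsto\chi(|z|^2)z$ takes values in the ball of radius $3$, and its derivatives are bounded independently of the dimension. It is therefore enough to treat $\mathcal Y$ on this ball, with $\|\beta_a\|\le1$. As in \eqref{eq:diff}, the $q$-th derivative of $U$ solves the linearised system. Its sources in stream $s$ are multilinear in the directions $\beta^s_a$ and in lower derivatives of $Z^s$ and $y$, with at least one argument. The source in the output equation is an average of such terms over $s$. Their coefficients are bounded, because $\|\cdot\|_*=\|\cdot\|$ for $F$. Induction on $q$ and Lemma~\ref{lem:stab} give \eqref{eq:db}. For directions supported on $s_0$, the same induction applies with sources of size $C(\mathbf 1_{\{s=s_0\}}+1/R)$. It bounds the derivatives of $Z^s$ by $C(\mathbf 1_{\{s=s_0\}}+1/R)$ and those of $y$ by $C/R$.

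\paragraph{Step 3: The bias.} For $\sigma\in\R^{n+1}$, let
\[
b^s_v(\sigma):=\big(\sigma_0v,\ \sigma_1\,\mathsf e^s_1\cdot v,\ \ldots,\ \sigma_n\,\mathsf e^s_n\cdot v\big),\qquad\Theta(\sigma):=\tilde{\mathcal Y}(b(\sigma)).
\]
With $\tau_i=\sigma_i^2$, the inner products of these vectors are $v^\top\Sigma^sv'$, where
\[
\Sigma^s:=\tau_0I+\sum_{i=1}^n\tau_i\,\mathsf e^s_i(\mathsf e^s_i)^\top .
\]
By \eqref{eq:gram}, $\Theta$ is even in each variable. On such functions, as in \cite{whitney}, differentiation in $\tau_i$ acts by
\[
\frac{\partial_{\sigma_i}\Theta}{2\sigma_i}=\frac12\int_0^1(\partial^2_{\sigma_i}\Theta)(\sigma_0,\ldots,u\sigma_i,\ldots,\sigma_n)\,du,
\]
and the result is again smooth and even in each variable. Hence $\Theta$ is smooth in $\tau$ on the closed orthant. By \eqref{eq:db}, $|\partial_{\tau_{i_1}}\cdots\partial_{\tau_{i_q}}\Theta|\le C\prod_a\xi_{i_a}^2$ for $q\le2r$, where $\xi_0:=1$.

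Set $\tau_0=1-\sum_{i\ge1}\tau_i$ and $u_n(\tau_1,\ldots,\tau_n):=\E\,\Theta$. The first hypothesis of Lemma~\ref{lem:extra} is clear, and \eqref{eq:xi} gives the third with $\mathsf K=C\lo^{2r}$. For the second, suppose first that $\tau_0>0$. The matrices $\Sigma^s$ are then positive definite, and $\Theta$ is a smooth function of them, as one sees by taking $b^s_v=(\Sigma^s)^{1/2}v$. At $\tau_i=0$, the derivative $(\partial_{\tau_i}-\partial_{\tau_0})\Theta$ is a linear functional of $(\mathsf e^s_i(\mathsf e^s_i)^\top-I)_s$, with coefficients independent of these matrices. Its mean is zero. The case $\tau_0=0$ follows by continuity.

We have $u_0=Y_{k,\alpha}$ and $u_{jD}(\frac1{jD},\ldots,\frac1{jD})=\E\,\tilde{\mathcal Y}(\mathsf E^{(j)})$. Lemma~\ref{lem:extra} with $N=D$ gives
\[
\Big|\sum_j\lambda_j\,\E\,\tilde{\mathcal Y}(\mathsf E^{(j)})-Y_{k,\alpha}\Big|\le C\lo^{2r}D^{-r}.
\]

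\paragraph{Step 4: The fluctuation.} Multiply row $i$ of stream $s$ in $\mathsf E^{(j)}$ by a scalar $z$. As a function of $z$, $\tilde{\mathcal Y}$ is even, and by Step 2 its second derivative is at most $C\xi_i^2/(RD)$. Deleting the row therefore changes $\tilde{\mathcal Y}$ by at most this amount. By \eqref{eq:xi}, the Doob martingale over the $jRD$ independent rows has differences of $L^p$-norm at most $C(\lo+p)/(RD)$. Hence
\[
\big\|\tilde{\mathcal Y}(\mathsf E^{(j)})-\E\,\tilde{\mathcal Y}(\mathsf E^{(j)})\big\|_{L^p}\le\frac{Cp(\lo+p)}{\sqrt{RD}} .
\]
Markov's inequality with $p=C\lo$, together with Step 3, proves \eqref{eq:goal}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
In this subsection, constants may depend on $\rho$, $\cl$, $\kappa$ and $T$.

\paragraph{Step 1: The limit after one step.} By \eqref{eq:gram}, $Y_1=\varphi(|x_0|^2,|x_1|^2,x_0\cdot x_1)$ for a function $\varphi$ that does not depend on $\din$. At step zero, both components of $F$ vanish, because $\phi$ is centred and $\cl$ is odd. So $H_{t,0}=v_0$ and $A_{t,0}=w_1$. Put $\zeta:=\phi\cdot w_1$ and $\mu:=\E[\zeta\,\cl(\zeta)]\ge0$. At step one, with hidden state $H$,
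\[
P_1=\psi\cdot H-\eta\,(v_0\cdot H)\,\rho'(\psi\cdot v_0)\,\cl(\zeta).
\]
Taylor's formula gives, for bounded $H$,
\[
F^H_1=-\eta\Big(\E[\rho(\psi\cdot v_0)\rho(\psi\cdot H)]+\mu\,(v_0\cdot H)\,\E[\rho'(\psi\cdot v_0)\rho'(\psi\cdot H)]\Big)w_1+\mathcal O(\eta^2).
\]
Thus $H_{t,1}=v_1+\mathcal O(\eta)$. Adding the contributions of the two embeddings, we find
\begin{equation}\label{eq:kernel}
\varphi(\mathsf a_0,\mathsf a_1,z)=-\eta\big(\mathcal K(\mathsf a_0,\mathsf a_1,z)+2\kappa z\big)+\mathcal O(\eta^2),
\end{equation}
where $\mathcal K:=\E[\rho(\gamma_0)\rho(\gamma_1)]+\mu z\,\E[\rho'(\gamma_0)\rho'(\gamma_1)]$ and $(\gamma_0,\gamma_1)$ is a centred Gaussian pair with variances $\mathsf a_0,\mathsf a_1$ and covariance $z$.

By the Hermite expansion, $\mathcal K(1,1,z)$ is a power series in $z$ with non-negative coefficients. As $\rho$ is not affine, some coefficient of degree at least two is positive. In particular, $\mathcal K(1,1,\cdot)$ is strictly increasing on $[0,1)$ and is not affine.

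We claim that $\partial_{\mathsf a_1}\mathcal K$ is non-zero at some point with $\mathsf a_0,\mathsf a_1\in(0,1)$ and $z^2<\mathsf a_0\mathsf a_1$. Suppose not. The function $\mathcal K$ is real analytic on the cone of positive definite covariances, and symmetric in $(\mathsf a_0,\mathsf a_1)$. It would therefore depend only on $z$ throughout this cone. Gaussian integration by parts gives
\[
\partial_z^2\mathcal K=(1+2\mu)\,\E[\rho''(\gamma_0)\rho''(\gamma_1)]+\mu z\,\E[\rho'''(\gamma_0)\rho'''(\gamma_1)] .
\]
Let $\mathsf a_0=\mathsf a_1\to\infty$ with $z$ fixed. The law of $(\gamma_0,\gamma_1)$ approaches the product of its marginals in total variation. Also $\E\rho^{(q)}(\gamma_0)=\E[\gamma_0\rho^{(q-1)}(\gamma_0)]/\mathsf a_0\to0$ for $q=2,3$. Hence $\partial_z^2\mathcal K=0$, which is a contradiction.

By \eqref{eq:kernel}, we can now fix a small $\eta\le T$ with two properties.
\begin{itemize}
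\item[(a)] There are $\mathsf a_0\in(0,1)$, $z$ and $z^2/\mathsf a_0<\mathsf a_-<\mathsf a_+<1$ with $\varphi(\mathsf a_0,\mathsf a_-,z)\ne\varphi(\mathsf a_0,\mathsf a_+,z)$.
\item[(b)] $|\varphi(1,1,z')-\varphi(1,1,0)|$ is bounded away from zero for $z'\in[\frac14,\frac12]$.
\end{itemize}

\paragraph{Step 2: Networks.} A stream sees $x_1$ only through the $D_s$ coordinates of $W_{\mathrm{in}}x_1$. By induction over its layers, its output is also determined by the $L_sM_s+1$ numbers $\psi^{lm}\cdot W_{\mathrm{in}}x_1$ and $W_{\mathrm{out}}^\top W_{\mathrm{in}}x_1$. Given $x_0$ and the seed, $\tilde y$ is thus a function of at most
\[
\sum_s\min\{D_s,L_sM_s+1\}\le\sum_s\sqrt{2L_sM_sD_s}\le m:=\lceil\sqrt{SP}\rceil
\]
linear functionals of $x_1$.

Let $n=100m$. With the values in (a), take $x_0=\sqrt{\mathsf a_0}\,e_1$ and $x_1=(z/\sqrt{\mathsf a_0})\,e_1+\varrho\,\mathsf U$, where $\mathsf U$ is uniform on the unit sphere of $e_1^\perp\cong\R^n$. Then $Y_1$ is a function of $\varrho$ alone. It takes different values at two fixed radii $0<\varrho_-<\varrho_+$. Divide $[\varrho_-,\varrho_+]$ into $\lceil C_1\sqrt m\rceil$ equal intervals. At the endpoints $\varrho,\varrho'$ of one of them, the values of $Y_1$ differ by at least $2c/\sqrt m$, where $c>0$ depends on $C_1$.

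The Kullback--Leibler divergence between $\mathcal N(0,\varrho^2I_m)$ and $\mathcal N(0,\varrho'^2I_m)$ is at most $Cm(\varrho-\varrho')^2$. By Pinsker's inequality, their total variation distance is at most $\frac14$ when $C_1$ is large. Any $m$ orthonormal coordinates of $\sqrt n\,\mathsf U$ have a law within total variation distance $2(m+3)/(n-m-3)\le\frac1{12}$ of $\mathcal N(0,I_m)$ \cite{df}. The laws of $\tilde y$ under the two radii are therefore within distance $\frac12$. Consequently, under one of them, $|\tilde y-Y_1|\ge c/\sqrt m$ with probability at least $\frac14$. Fixing a suitable value of $\mathsf U$ proves part 1.

\paragraph{Step 3: Arbitrary learners.} Let $n=10B$ and $\vartheta=1/(4\sqrt{2n})$. The grid $2\vartheta\mathbb N$ meets $[\frac14,\frac12]$. By (b) and the triangle inequality along this grid, there is $z\in[0,\frac12]$ with
\[
|\varphi(1,1,z+\vartheta)-\varphi(1,1,z-\vartheta)|\ge2c/\sqrt B .
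\]
Let $\varsigma\in\{\pm1\}^n$ and $I\in\{1,\ldots,n\}$ be uniform and independent, and set
\[
x_0=\frac1{\sqrt2}\Big(e_1+\frac1{\sqrt n}\sum_{i=1}^n\varsigma_ie_{i+2}\Big),\qquad x_1=\sqrt2\,z\,e_1+\sqrt{\tfrac{15}{16}-2z^2}\,e_2+\tfrac14e_{I+2}.
\]
These are unit vectors with $x_0\cdot x_1=z+\varsigma_I\vartheta$. An error below $c/\sqrt B$ therefore identifies $\varsigma_I$. Suppose that this happened with probability at least $\frac34$. By Fano's inequality for each independent sign and the concavity of the binary entropy $h_2$, the stored bits would have mutual information at least $n(1-h_2(\frac14))>1.8B$ with $\varsigma$, given the seed. This is impossible. Fixing suitable values of $\varsigma$ and $I$ proves part 2.\qed

\subsection{Proof of Corollary~\ref{cor:law}}
Take $M=D$. The $r^2$ networks have $r^2R$ streams and $c_rRLD^2$ residual parameters in total, where $c_r:=2\sum_{i,j}ij^2$. Choose
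\[
L=\lceil P^{\varepsilon/2}\rceil,\qquad R=\big\lfloor\min\{S/r^2,P^{1-2\varepsilon}\}\big\rfloor,\qquad D=\big\lfloor\sqrt{P/(c_rRL)}\big\rfloor .
\]
With $\delta=P^{-\gamma}$, we have $\lo=\mathcal O(\log P)$. Since $D\gtrsim P^{3\varepsilon/4}$, \eqref{eq:shape} holds for large $P$, and $L^{-r}+D^{-r}\lesssim P^{-1/2}\le(SP)^{-1/4}$. Since $R\gtrsim SP^{-2\varepsilon}$,
\[
(RD)^{-1/2}\lesssim\Big(\frac L{RP}\Big)^{1/4}\lesssim(SP)^{-1/4}P^{5\varepsilon/8}.
\]
The largest depth is $rL\le P^\varepsilon$, and Theorem~\ref{thm:main} gives the result.\qed

\section{Conclusion \& Future Research}
When a design is judged by the distance of its outputs from those of the infinite ResNet, uniformly in the dimension of the data, the optimal error is $(SP)^{-1/4}$ up to arbitrarily small powers of $P$. The exponent $1/5$ is therefore not intrinsic to the limit. Removing the bias raises it to $1/4$, which is the most that dense weight matrices allow. Block-diagonal matrices raise it to $1/2$, which is the most that any use of the same memory allows.

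\paragraph{}Several questions remain. Our exponents above $1/4$ use a signed combination of separately trained networks. We do not know whether a single ResNet, trained by gradient descent on a single loss, can exceed $1/4$. Compared with \cite{gr}, we assume more smoothness and Gaussian residual weights, and we lose logarithmic factors. Our constants grow quickly with $r$ and $T$, so the results concern exponents and do not identify the size at which one design overtakes another. Finally, the criterion is distance to the limit over a bounded training time. Relating it to the test loss when the training time grows with $P$ is open.

\section*{AI Usage Disclosure}
This paper, including its proofs, was produced by an AI system (Claude).

\appendix
\section{Exact Gradient Descent}\label{app:exact}
We deduce Theorems~\ref{thm:depth} and~\ref{thm:main} in case (E), with constants now depending on $K$. Let $\chi_1$ be a smooth function that is the identity on $[-1,1]$, has $|\chi_1'|\le1$, and has $\chi_1'=0$ outside $[-2,2]$. For $\mathsf B\ge1$, put $\chi_{\mathsf B}:=\mathsf B\chi_1(\cdot/\mathsf B)$. The \emph{truncated model} has activation $\rho\circ\chi_{\mathsf B}$ and clipping function $\chi_{\mathsf B}$. Both are bounded by $C\mathsf B$. Uniformly in $\mathsf B$, they have linear growth and bounded derivatives of each positive order. In this appendix, $C$ does not depend on $\mathsf B$.

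\paragraph{Step 1: Bounds independent of the truncation.} We follow the a priori argument of \cite{gr}. For a good block, let $o_k$ be the larger operator norm of its two trained matrices at step $k$, divided by $\sqrt M$. For $F$, use instead the norms of $z\mapsto\psi_k\cdot z$ and $z\mapsto\phi_k\cdot z$ as maps into $L^2$. Then $o_0\le3$. The features at step $k$ have $\mathrm{rms}$, or $L^2$-norm, at most $o_k|Z_k|$. By linear growth,
\[
o_{k+1}\le o_k+C|Z_k|(1+o_k|Z_k|),\qquad|f^H_k|\le Co_k(1+o_k|H_k|),\qquad|f^A_k|\le Co_k^2|A_k| .
\]
A bound on the histories before step $k$ thus bounds $o_k$, and Gr\"onwall's inequality in depth then bounds the history at step $k$. The map $\tilde F$ inherits these estimates by averaging. By induction, $\|U\|\le C_B$ with $C_B$ independent of $\mathsf B$, in both the truncated and the exact model. Moreover, $f^H_k$ is $Co_k^2$-Lipschitz in $H_k$, and $f^A_k$ is $Co_k^2$-Lipschitz in $A_k$.

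\paragraph{Step 2: The truncated model.} These two Lipschitz constants are the only ones that are exponentiated by Gr\"onwall's inequality in depth in Lemma~\ref{lem:stab}. Every other use of Gr\"onwall's inequality iterates a linear recursion at most $K+1$ times. Hence the multiplicative constants in Section~\ref{sec:prop} and in \eqref{eq:db}, and the threshold $L_0$, are at most $C\mathsf B^C$. The exponents do not depend on $\mathsf B$. Both theorems therefore hold for the truncated model with an extra factor $C\mathsf B^C$. We take $\mathsf B=\gamma\sqrt\lo$ for a large constant $\gamma$, so this factor is a power of $\lo$.

\paragraph{Step 3: Removing the truncation.} If $L\le C\mathsf B^C$, the claims follow from Step 1. Otherwise, apply \eqref{eq:loo} with $q=0$ to each truncated finite network. When all blocks are good, deleting a neuron changes its projections $\psi\cdot H_k$ and $\phi\cdot A_k$ by at most $C\mathsf B^C/L\le1$. After deletion, these projections are conditionally Gaussian. As in Step 3 of Proposition~\ref{prop:deriv}, with probability at least $1-\delta/2$ they are at most $C\sqrt\lo$ for all neurons and steps. By \eqref{eq:feat} and linear growth, so are all the features. For large $\gamma$, the truncation is then never active, and the truncated and exact networks coincide.

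Finally, along a deterministic history bounded by $C_B$, the features of a Gaussian neuron exceed $\mathsf B$ with probability at most $Ce^{-c\mathsf B^2}$. Projecting onto a unit vector and applying the Cauchy--Schwarz inequality shows that the exact and truncated versions of $F$ differ by at most $Ce^{-c\mathsf B^2/2}$. By Lemma~\ref{lem:stab}, the outputs of the two mean ODEs differ by at most $C\mathsf B^Ce^{-c\mathsf B^2/2}$. For large $\gamma$ this is $\mathcal O(L^{-r})$, which completes the proof.\qed

\end{document}
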